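# Dynamic Regret of AdaGrad: Divergence under a Fixed Minimizer and Exact Rates under a Moving One

Claude

*Autonomous unpublished manuscript*

**Abstract.** On strongly convex and smooth losses, the dynamic regret of online gradient descent depends on the path-length of the minimizers and not on the horizon. We determine when AdaGrad shares this property. For per-coordinate stepsizes $\phi(v_i)$ on $\mathbb R^p$, where $v_i$ accumulates squared gradients, a horizon-free bound over smooth convex losses exists if and only if $\int_0^\infty\phi^p=\infty$. In every dimension $p\ge3$, AdaGrad diverges, with regret $\Omega(T^2)$, on uniformly strongly convex quadratics that all have the same minimizer. For any momentum and any number of gradient queries per round, divergence sets in at condition number $1+\Theta(p^{-1/4})$. Full-matrix AdaGrad and Shampoo also diverge. On a box, the worst-case regret is quadratic in the path-length and exponential in the squared path-length, and we find the exact exponent.

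## 1 Introduction

In online convex optimization, a learner plays $x_t\in\mathcal X\subseteq\mathbb R^p$ in round $t$ and then pays $f_t(x_t)$. When the environment drifts, a natural benchmark is the sequence of minimizers $x_t^*$. The resulting dynamic regret [1] is

$$\mathbf{Reg}_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big).$$

It is compared with the path-length and the squared path-length,

$$C_T^*=\sum_{t<T}\|x_{t+1}^*-x_t^*\|_1,\qquad S_T^*=\sum_{t<T}\|x_{t+1}^*-x_t^*\|^2 .$$

For strongly convex and smooth losses, gradient descent has regret $O(1+C_T^*)$ [2]. When gradients vanish at the minimizers, $O(1+S_T^*)$ is attainable with several queries per round [3], and with one query in the unconstrained case [4]. These bounds are horizon-free. In particular, the regret stays bounded if the minimizer does not move.

Nazari and Khorram [7] asked whether AdaGrad [5, 6] has such guarantees. They report $O(C_T^*)$ for a momentum variant, M-AdaGrad, and $O(\min\{C_T^*,S_T^*\})$ for a multiple-query variant, MM-AdaGrad. However, their explicit bounds contain the accumulated gradient norms, which can grow with $T$, and their proofs use strong convexity and smoothness in the algorithm's own changing norm. The tracking analysis of Adam in [8] similarly assumes strong monotonicity of the preconditioned gradient. We settle the question for AdaGrad under assumptions on the losses alone.

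For one fixed smooth convex function, unconstrained AdaGrad converges [9, 10]. For varying losses with a common minimizer, fast rates are known if the iterates are assumed bounded [11]. The closest negative result is due to Orabona and Pál [12], who obtain superlinear regret for a scalar AdaGrad stepsize on an unbounded domain. Their losses are linear, and the scalar method is stable on the problems that defeat AdaGrad here (Remark 5). The counterexamples for Adam [13, 14] exploit its short memory, whereas AdaGrad forgets nothing. The slowdown of AdaGrad in [15] requires a nonzero gradient at the optimum.

| Reference | Method | Setting | Regret |
|---|---|---|---|
| [2, 3, 4] | Gradient descent | Strongly convex, smooth | $O(1+C_T^*)$, $O(1+S_T^*)$ |
| [12] | Scalar AdaGrad | Linear losses on $\mathbb R^p$ | $\Omega(T^{3/2})$ (static) |
| Theorem 4 | Stepsizes $\phi(v_i)$ | Smooth convex, $\mathbb R^p$ | Horizon-free iff $\int\phi^p=\infty$ |
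| Theorem 9 | MM-AdaGrad | Strongly convex, smooth, $\mathbb R^p$, $C_T^*=0$ | $O(1)$ below and $\Omega(T^2)$ above $\kappa=1+\Theta(p^{-1/4})$ |
| Theorem 13 | MM-AdaGrad | Strongly convex, smooth, box | $\Theta((C_T^*)^2)$ and $e^{(\Gamma+o(1))S_T^*}$ |

*Table 1. Worst-case regret. Here $\kappa$ is the condition number and $\Gamma$ is given in Theorem 13.*

**Contributions.** We prove an integral test that decides which per-coordinate stepsizes admit a horizon-free dynamic regret bound. It shows that adaptivity can cause divergence without noise, without drift of the minimizer, and with stepsizes that only decrease. We then locate the critical condition number of AdaGrad up to an absolute factor in $\kappa-1$. Finally, we find its exact rates on a box. Under Euclidean strong convexity and smoothness, neither rate reported in [7] holds.

**Outline.** Section 2 fixes notation and recalls the algorithms. Sections 3, 4 and 5 treat the integral test, the critical condition number and the box. Section 6 concludes. The lemmas and two extensions are proved in the Appendix.

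## 2 Mathematical Preliminaries and Notations

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf e_i$ for the $i$th unit vector, and $x_{t,i}$ for the $i$th coordinate of $x_t$. Squares, roots and quotients of vectors are taken coordinatewise, with $0/0=0$. Put

$$g_t=\nabla f_t(x_t),\qquad d_t=x_t-x_t^*,\qquad \Delta_t=x_{t+1}^*-x_t^*.$$

Strong convexity and smoothness always refer to the Euclidean norm on $\mathbb R^p$. Implied constants may depend on the dimension, the domain, the initial distance, and the parameters of the algorithm and the loss class, but never on $T$.

Our lower bounds choose $f_t$ after seeing $x_t$. The algorithms are deterministic, so the resulting sequences can be fixed in advance.

### 2.2 Review of AdaGrad Methods

Let $\phi:[0,\infty)\to(0,\infty)$ be continuous and nonincreasing, with $\phi(v)\to0$ as $v\to\infty$. It defines the method

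$$v_{t,i}=\sum_{r\le t}g_{r,i}^2,\qquad x_{t+1,i}=x_{t,i}-\phi(v_{t,i})\,g_{t,i}.\tag{1}$$

The choice $\phi(v)=\alpha(\epsilon^2+v)^{-\gamma}$ gives AdaGrad for $\gamma=1/2$, and SC-AdaGrad [16] with constant damping for $\gamma=1$.

> **Algorithm 1 (MM-AdaGrad [7]).** Input: $x_1\in\mathcal X$, $\alpha>0$, $\beta\in[0,1)$, $K\ge1$, $\epsilon\ge0$. Set $m_0^j=0$ and $v_0^j=\epsilon^2\mathbf 1$. In round $t$, set $z_t^1=x_t$ and compute, for $j=1,\dots,K$,
> $$g_t^j=\nabla f_t(z_t^j),\qquad m_t^j=\beta m_{t-1}^j+(1-\beta)g_t^j,\qquad v_t^j=v_{t-1}^j+(g_t^j)^2,$$
> $$z_t^{j+1}=\Pi_{\mathcal X}\Big(z_t^j-\alpha\, m_t^j\big/\sqrt{v_t^j}\Big).$$
> Then set $x_{t+1}=z_t^{K+1}$.

The case $K=1$ is M-AdaGrad, and $K=1$, $\beta=0$ is AdaGrad. In [7], $\epsilon=0$. Our domain is $\mathbb R^p$ or a box, so the weighted projection $\Pi_{\mathcal X}$ is coordinatewise clipping.

## 3 Per-Coordinate Stepsizes

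This section concerns method (1) on $\mathbb R^p$. Call a round with iterate $x$ and gradient $g$ *admissible* if $0<\|g\|^2\le\langle g,x\rangle$. Its *curvature* is $\langle g,x\rangle/\|x\|^2$. The first lemma turns prescribed gradients into losses minimized at $0$.

**Lemma 1.** *Let $x\neq0$.*

*(a) If $(x,g)$ is admissible, then $g$ is the gradient at $x$ of $\frac12\langle a,\cdot\rangle^2$ for some $a$ with $\|a\|\le1$.*

*(b) If $\|g-x\|\le\rho\|x\|$, then $g=Ax$ for a symmetric $A$ with $\|A-I\|\le\rho$. An admissible round of curvature at least $c$ satisfies this with $\rho=\sqrt{1-c}$.*

Divergence comes from alternating two operations. *Loading* shrinks the stepsize of the coordinate that holds the error. *Transfer* then moves the error to a coordinate with a larger stepsize, which magnifies it.

**Lemma 2 (loading).** *Let $x=R\mathbf e_i$ with $R>0$, let $v_i=v<\nu$, and let $0<h\le\frac12$. Suppose that*
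$$\bar\ell:=h\phi(\nu)+\frac{2}{hR^2}\int_v^\nu\phi\le\frac12 .$$
*Then $n=\lceil(\nu-v)/(hR)^2\rceil$ admissible rounds raise $v_i$ to $\nu$, change no other accumulator, and move $x$ monotonically to $(1-\ell)R\mathbf e_i$ with $0\le\ell\le\bar\ell$. If $n\ge2$, their curvature is at least $h/2$.*

**Lemma 3 (transfer).** *Let $x=R\mathbf e_i$ with $R>0$, and let $i'\ne i$, $0<a\le a'$ and $\eta,\zeta>0$. Put $\chi=\chi(\eta)=1+\frac{\eta}{4(1+\eta)}$. Suppose that $\phi$ lies in $[a/\chi,a]$ on $[v_i,v_i+\zeta]$ and in $[a'/\chi,a']$ on $[v_{i'},v_{i'}+\zeta]$. Let $\delta=\pi/(2n)$ satisfy*
$$\delta\le\min\Big\{\frac1\eta,\ \frac{\eta a}{8(1+\eta)^2},\ \frac{\zeta a^2}{\pi(1+\eta)^2R^2}\Big\}.$$
*Then $n$ admissible rounds of curvature at least $\eta\delta/(4a')$ move $x$ to $e^{-\pi\eta/2}\sqrt{a'/a}\,R\,\mathbf e_{i'}$. They raise only $v_i$ and $v_{i'}$, each by at most $\zeta$, and $\|x\|\ge e^{-\pi\eta/2}R$ throughout.*

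**Theorem 4.** *Let $p\ge2$ and run method (1) from any $x_1$.*

*(i) Suppose $\int_0^\infty\phi^p=\infty$. For all convex $L$-smooth losses with minimizers $x_t^*$, the regret is bounded by a function of $\phi$, $p$, $L$ and $\|d_1\|+C_T^*$ alone.*

*(ii) Suppose $\int_0^\infty\phi^p<\infty$. There are losses $f_t(x)=\frac12\langle a_t,x-x^*\rangle^2$ with $\|a_t\|\le1$ for which $\|x_t\|\to\infty$ and $\mathbf{Reg}_T\to\infty$.*

*(iii) Suppose $\phi(v)=\alpha(\epsilon^2+v)^{-\gamma}$ with $\epsilon>0$ and $1/p<\gamma\le1$. There are uniformly strongly convex and smooth quadratics with a common minimizer $x^*$ for which $\|x_t-x^*\|^2=\Omega(t^{1/\gamma-1})$ and $\mathbf{Reg}_T=\Omega(T^{1/\gamma})$.*

*Proof.* **(i)** Let $P_t=\operatorname{diag}(\phi(v_{t,i}))$, $J_t=\det P_t$ and $M_t=J_tP_t^{-1}$. Each diagonal entry of $M_t$ is a product of $p-1$ stepsizes, so $M_t\preceq M_{t-1}\preceq\phi(0)^{p-1}I$.

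Fix $\bar v$ with $\phi(\bar v)\le1/L$ and put $b_t=\phi(0)^{p+1}\sum_{i:\,v_{t,i}<\bar v}g_{t,i}^2$. Then $\sum_tb_t\le B:=p\,\phi(0)^{p+1}\bar v$. Smooth convexity gives $\|g_t\|^2\le L\langle g_t,d_t\rangle$. Writing $\|x\|_M^2=x^\top Mx$, we obtain

$$\|d_t-P_tg_t\|_{M_t}^2=\|d_t\|_{M_t}^2-J_t\big(2\langle g_t,d_t\rangle-g_t^\top P_tg_t\big)\le\|d_t\|_{M_{t-1}}^2-J_t\langle g_t,d_t\rangle+b_t .$$

Set $x_{T+1}^*=x_T^*$ and

$$Y_t^2=\|d_t\|_{M_{t-1}}^2+\sum_{r<t}J_r\langle g_r,d_r\rangle+\sum_{r=t}^Tb_r .$$

The triangle inequality gives $Y_{t+1}\le Y_t+\phi(0)^{(p-1)/2}\|\Delta_t\|$. Hence $Y_t\le Y:=\sqrt B+\phi(0)^{(p-1)/2}(\|d_1\|+C_T^*)$ for $t\le T+1$.

Let $q_t=\sum_{r\le t}\|g_r\|^2$. Every stepsize in round $t$ is at least $\phi(q_t)$. Therefore

$$\sum_{t\le T}\phi(q_t)^p\|g_t\|^2\le LY^2,\qquad \phi(q_{t-1})^{p-1}\|g_t\|^2\le L^2Y^2 .$$

Using $a^p\le b^p+pa^{p-1}(a-b)$ for $a\ge b\ge0$, we get

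$$\int_0^{q_T}\phi^p\le\sum_{t\le T}\phi(q_{t-1})^p\|g_t\|^2\le LY^2+pL^2Y^2\phi(0).$$

Since $\int_0^\infty\phi^p=\infty$, this bounds $q_T$. Finally, $\mathbf{Reg}_T\le\sum_t\langle g_t,d_t\rangle\le Y^2/\phi(q_T)^p$.

**The construction for (ii) and (iii).** Take $x^*=x_1-R_1\mathbf e_1$ and translate it to $0$. Put $\nu_k=\zeta_k=0$ for $k\le0$. For $k\ge1$, choose $\nu_k$ with $\phi(\nu_k)=2^{-k}\phi(0)$. Write $\phi_k=\phi(\nu_k)$.

Stage $k\ge1$ uses the coordinates $i\equiv k$ and $i'\equiv k+1\pmod p$, and starts at $R_k\mathbf e_i$. It first loads $v_i$ to $\nu_k$. It then transfers with $a=\phi_k$, $a'=\phi_{k+1-p}$ and parameters $\eta_k,\zeta_k$. Before this transfer, $v_{i'}$ lies in $[\nu_{k+1-p},\nu_{k+1-p}+\zeta_{k+1-p}]$. So Lemma 3 applies provided

$$\phi(\nu_k+\zeta_k)\ge\frac{\phi_k}{\chi(\eta_k)},\qquad\phi(\nu_{k+1-p}+\zeta_{k+1-p}+\zeta_k)\ge\frac{\phi_{k+1-p}}{\chi(\eta_k)}.\tag{2}$$

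Since $\chi<5/4$, each stage then starts with $v_i\ge\nu_{k-p}$ and $\phi(v_i)\ge\frac85\phi_k$. In particular $v_i<\nu_k$. The two lemmas give

$$R_{k+1}^2=(1-\ell_k)^2e^{-\pi\eta_k}\,2^{\min\{k,p-1\}}R_k^2,\qquad \ell_k\le\bar\ell_k:=h\phi_k+\frac2{hR_k^2}\int_{\nu_{k-p}}^{\nu_k}\phi .\tag{3}$$

**(ii)** Take $\eta_k=2^{-k}$. By continuity, positive numbers $\zeta_k$ satisfying (2) exist. As long as the earlier $\bar\ell$'s sum to at most $1/2$, (3) gives $R_k^2\ge cR_1^2\phi_k^{1-p}$, where $c>0$ depends only on $p$ and $\phi(0)$. Since $\phi\ge\phi_k$ on $[\nu_{k-p},\nu_k]$, it follows that

$$\sum_{k'\le k}\bar\ell_{k'}\le h\phi(0)+\frac{2p}{chR_1^2}\int_0^\infty\phi^p .$$

Choose $h$ small and then $R_1$ large, so that the right side is at most $1/2$. By induction the construction never stops, and $R_k\to\infty$. Lemma 1(a) supplies the losses. The regret after stage $k$ is at least $\frac12\sum_t\|g_t\|^2\ge\nu_k/2$, which tends to infinity.

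**(iii)** Here $\epsilon^2+\nu_k=\epsilon^22^{k/\gamma}$ for $k\ge0$. After loading, define $\eta_k$ by

$$(1-\ell_k)^2e^{-\pi\eta_k}=2^{1/\gamma-p}<1 .$$

Then (3) gives $R_k^2\asymp R_1^22^{k(1/\gamma-1)}$ and $\bar\ell_k\le h\phi(0)+C/(hR_1^2)$, with $C$ independent of $k$, $h$ and $R_1$. For $h$ small and $R_1$ large, all $\bar\ell_k$ are at most $1/2$ and all $\eta_k$ lie in a fixed compact subinterval of $(0,\infty)$.

Condition (2) now holds with $\zeta_k=c\,2^{k/\gamma}$ for a small $c$, and Lemma 3 permits $\delta\asymp2^{-k}$. So the transfer takes $O(2^k)$ rounds, and its curvature is bounded below uniformly in $k$. Loading takes $\Theta(2^k)$ rounds, so its curvature is at least $h/2$ in all but finitely many stages. Thus all curvatures exceed one positive constant, and Lemma 1(b) supplies the losses $\frac12x^\top A_tx$. In stage $k$ we have $t=O(2^k)$ and $\|x_t\|=\Omega(R_k)$, which gives both estimates. ∎

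**Remark 5.** AdaGrad passes the test exactly when $p\le2$. No polynomially decaying $\phi$ passes it in all dimensions. A single shared stepsize $\alpha/s_t$, with $s_t^2=\epsilon^2+q_t$, behaves differently. With a common minimizer, once $s_t\ge\alpha L$, each round lowers $\|d_t\|^2$ by at least $\alpha(s_t-s_{t-1})/L$. So $s_t$ stays bounded in every dimension.

## 4 Multiple Momentum AdaGrad without Constraints

We next ask how well conditioned the losses must be, and whether momentum or extra queries help.

**Assumption 6.** Each $f_t$ is $\lambda$-strongly convex and $L$-smooth, and its unconstrained minimizer $x_t^*$ lies in $\mathcal X$.

Put $\kappa=L/\lambda$ and $\rho=(\kappa-1)/(\kappa+1)$. Scaling the losses and $\epsilon$ together does not change the iterates, so in the proofs we take $\lambda=1-\rho$ and $L=1+\rho$. The standard coercivity inequality [18, Theorem 2.1.12] then reads

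$$\|g_t-d_t\|\le\rho\|d_t\|,\quad\text{equivalently}\quad\|g_t\|^2+\lambda L\|d_t\|^2\le2\langle g_t,d_t\rangle.\tag{4}$$

Also, $\mathbf{Reg}_T$ lies between $\sum_t\|g_t\|^2/(2L)$ and $\sum_t\|g_t\|^2/(2\lambda)$.

For Algorithm 1, write $s_t^j=\sqrt{v_t^j}$, $r_t^j=g_t^j/s_t^j$ and $u_t^j=m_t^j/s_t^j$. An omitted superscript means $j=1$. Set

$$\tau=\frac1{1-\beta},\qquad Q_T=2+\sum_iv_{T,i},\qquad\Lambda_T=\sum_{t\le T}\sum_j\|r_t^j\|^2 .$$

**Lemma 7.** *Under Assumption 6, the following hold.*

*(a) We have $|u_{t,i}^j|\le1$ and $\sum_{t\le T}\sum_j\|u_t^j\|^2\le\Lambda_T$. Over any interval of rounds, $\sum_t|u_{t,i}^j|\le\tau+\sum_t|r_{t,i}^j|$.*

*(b) The quantities $\Lambda_T$, $\sum_{t\le T}\|g_t^j-g_t\|^2$ and $(s_{T,i}^j-s_{T,i})^2$ are $O(\log Q_T)$. If $\epsilon=0$, the constant also depends on the smallest positive value taken by an accumulator.*

*(c) Let $\mathcal X=\mathbb R^p$. Suppose that, in an interval of rounds starting at $t_0$, $x_{t,i}>h$ implies $g_{t,i}^j\ge0$ for all $j$. Then coordinate $i$ stays at most $\max\{x_{t_0,i},h\}+K\alpha\tau$ through the end of the interval. The mirror statement holds from below.*

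**Lemma 8.** *Under Assumption 6, with $\epsilon>0$ and $H\ge\max_{t\le T}|d_{t,i}|$,*

$$K\alpha\sum_{t\le T}g_{t,i}d_{t,i}\le\frac{H^2s_{T,i}}2+\sum_{t<T}s_{t,i}|d_{t+1,i}\Delta_{t,i}|+O\Big(\sqrt{Q_T}\big(H+\log Q_T+\sqrt{S_T^*}\big)\Big).$$

**Theorem 9.** *Run Algorithm 1 on $\mathbb R^p$ with any $\alpha$, $\beta$, $K$ and $x_1$.*

*(a) If $\rho\le\frac1{10}p^{-1/4}$ and $\epsilon>0$, then $\mathbf{Reg}_T=O(1)$ on every sequence that satisfies Assumption 6 and has a common minimizer.*

*(b) If $\rho\ge50\,p^{-1/4}$ and $\epsilon\ge0$, there is such a sequence of quadratics with $\|x_t-x^*\|=\Omega(\sqrt t)$ and $\mathbf{Reg}_T=\Omega(T^2)$.*

*Proof.* Translate the minimizer to $0$. By Lemma 7(a), $\|g_t^j-g_t\|\le b:=2K\alpha\sqrt p$.

**(a)** We may assume $\rho=\frac1{10}p^{-1/4}$. Fix $T$, and put $X=\max_{t\le T}\|x_t\|$ and $\sigma=\rho^2X^2/(K\alpha)$. We show that each doubling of $X$ forces $\Lambda_T$ to grow faster than its logarithmic bound allows.

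*Step 1: few accumulators are large.* By (4) and Lemma 7(c), $|x_{t,i}|\le H=\rho X+O(1)$ for $t\le T$. Let $W_i=\sum_{t\le T}(g_{t,i}-x_{t,i})^2$. By (4), $\sum_iW_i\le\frac54\rho^2Q_T$. Since $g^2\le2gx+(g-x)^2$, Lemma 8 gives

$$s_{T,i}^2\le\sigma s_{T,i}+W_i+O\big(\sqrt{Q_T}(X+\log Q_T)\big).\tag{5}$$

Summing over $i$ yields

$$\tfrac{79}{80}\sqrt{Q_T}\le\sigma\sqrt p+O(X+\log Q_T).$$

It therefore suffices to bound $X$. From now on, let $X$ exceed a large constant. Then $Q_T\le2p\sigma^2$, and the error term in (5) is $O(X^3)=o(\sigma^2)$.

Call $i$ *heavy* if $s_{T,i}>3\sigma$. By (5), a heavy coordinate has $W_i\ge5\sigma^2$, so there are at most $p\rho^2/2$ of them. They contribute at most $p\rho^4X^2=(X/100)^2$ to $\|x_T\|^2$. On the other coordinates, $s_{T,i}^j\le4\sigma$ by Lemma 7(b).

*Step 2: growth in one round.* Suppose $\|x_T\|\ge X/2$. The non-heavy part of $g_T^j$ has norm at least $(\frac12-\frac1{100}-\frac1{10})X-b\ge X/3$. Hence $\langle g_T^j,r_T^j\rangle\ge X^2/(36\sigma)$.

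As in heavy-ball analyses [19], shift the iterate to $y_t=x_t-\alpha\beta\tau\sum_ju_{t-1}^j$, so that $\|y_t-x_t\|=O(1)$. Coordinatewise,

$$y_{t+1}-y_t=-\alpha\sum_j\Big(r_t^j-\beta\tau u_{t-1}^j\big(1-s_{t-1}^j/s_t^j\big)\Big),\qquad0\le1-s_{t-1}^j/s_t^j\le(r_t^j)^2 .$$

Since $\|g_T^j-y_T\|\le\rho X+O(1)$, the AM–GM inequality gives

$$-\langle y_T,r_T^j\rangle\le-\frac{X^2}{36\sigma}+\big(\rho X+O(1)\big)\|r_T^j\|\le10\sigma\rho^2\|r_T^j\|^2 .$$

Consequently,

$$\|y_{T+1}\|^2-\|y_T\|^2\le\big(20\alpha\sigma\rho^2+O(X)\big)\sum_j\|r_T^j\|^2\le\frac{21\rho^4X^2}{K}\sum_j\|r_T^j\|^2.\tag{6}$$

*Step 3: counting doublings.* Let $T_k$ be the first time at which $\|x_t\|\ge2^k$, and suppose it is finite for some $k$ above a large constant $k_0$. Consider the maximal run of rounds just before $T_k$ on which $\|x_t\|\ge2^{k-1}$. It lies in $[T_{k-1},T_k)$, and (6) applies throughout it with $X\le2^k$. Over this run, $\|y_t\|^2$ grows by at least $4^k/2$. So the run adds at least $K/(42\rho^4)>200Kp$ to $\Lambda$. Summing over the doublings gives $\Lambda_{T_k}\ge200Kp(k-k_0)$.

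On the other hand, $v_{T_k,i}^j=O(16^k)$ by Step 1 and Lemma 7(b). Thus

$$\Lambda_{T_k}\le\sum_{i,j}\log\big(v_{T_k,i}^j/\epsilon^2\big)\le3Kpk+O(1).$$

This bounds $k$, and hence $X$.

**(b)** The construction uses the fact that a tiny but exponentially growing gradient moves a coordinate much faster than a steady one. Set

$$N=\lceil64/\rho^2\rceil,\quad\theta=\frac1{350N},\quad c=\frac2\theta,\quad R_k=2^{k/N}R,\quad n_k=\Big\lceil\frac{\theta R_k^2}{K^2\alpha^2}\Big\rceil .$$

The hypothesis gives $p\ge2cN$. Take $R$ large in terms of all other parameters, and place the minimizer so that $x_1=\sqrt NR\,\mathbf e_p$.

Stage $k\ge1$ *pushes* the coordinate $i\equiv k\pmod p$. In its $l$th round we prescribe

$$g_{t,i}=-\delta_l,\qquad\delta_l=R_ke^{-c(1-l/n_k)},\qquad g_{t,i'}=x_{t,i'}\quad(i'\ne i).$$

The stage ends as soon as coordinate $i$ reaches $R_k$. We prove by induction on the rounds that stage $k$ lasts at most $n_k$ rounds and that $\|g_t-x_t\|\le\rho\|x_t\|$. Lemma 1(b) then supplies the losses.

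*Step 1: the pushed coordinate starts small.* Its previous push, if there was one, kept it in $[-R_{k-p},R_{k-p}+K\alpha]$. While it is not pushed, Lemma 7(c) applies from both sides with threshold $b$. Taking the initial point into account, all its past values are at most $2\sqrt NR_{k-p}\le R_k/10$ in magnitude, and all its past gradients are at most $3\sqrt NR_{k-p}$. At most $2Nn_k$ rounds have elapsed. Hence its accumulators are at most

$$\epsilon^2+18N^2\,16^{-c}\,n_kR_k^2\le\frac{\delta_0^2n_k}{4c}.$$

*Step 2: the push succeeds.* For large $R$, we have $-g_{t,i}^j\in[0.9\delta_l,1.1\delta_l]$. Since $\sum_{l'\le l}\delta_{l'}^2\le\delta_l^2(1+n_k/(2c))$, it follows that $v_{t,i}^j\le\delta_l^2n_k/c$. Therefore

$$-u_{t,i}^j\ge0.9\sqrt{c/n_k}\;a_l-\beta^l,\qquad a_l=(1-\beta)\sum_{0\le l'<l}\big(\beta e^{-c/n_k}\big)^{l'} .$$

The mean of $a_1,\dots,a_{n_k}$ tends to $1$ as $n_k\to\infty$. So $n_k$ rounds would raise the coordinate by at least $0.8K\alpha\sqrt{cn_k}>1.1R_k$, and the stage ends in time. By Lemma 7(c), the coordinate stays above $-R_k$. Thus $\|g_t-x_t\|\le2R_k$ throughout the stage.

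*Step 3: pushed coordinates return slowly.* After stage $k$, coordinate $i$ stays below $R_k+O(1)$ until its next push. While it remains above $R_k/2$, any two of its new gradients differ by a factor of at most $2.1$. So $|r_{t,i}^j|\le2.1/\sqrt l$ in the $l$th round after the push.

The next $N$ stages last at most $4.1N\theta R_k^2/(K\alpha)^2$ rounds. By Lemma 7(a), the coordinate moves in that time by at most

$$K\alpha\tau+4.2\sqrt{4.1/350}\,R_k<R_k/2 .$$

The same argument keeps coordinate $p$ above $\sqrt NR/2$ during the first $N$ stages.

*Step 4: closing the induction.* In stage $k>N$, the $N$ previously pushed coordinates are each at least $R_k/4$. In stage $k\le N$, coordinate $p$ is at least $\sqrt NR_k/4$. In both cases,

$$\rho\|x_t\|\ge\rho\sqrt NR_k/4\ge2R_k\ge\|g_t-x_t\| .$$

Finally, in stage $k$ we have $t=O(R_k^2)$ and $\|x_t\|\ge R_k$. This proves both estimates. ∎

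**Remark 10.** The divergence is essentially as fast as possible, since Lemma 7 gives $\|x_t\|=O(\sqrt{t\log t})$ whenever the minimizer is fixed.

The Hessians $A_t$ also change very little. Let $U_k$ be the sum of all $\|u_t^j\|^2$ over stage $k$. In that stage, $x_t$ and $g_t$ have total variation $O(R_k(1+\sqrt{U_k}))$. By formula (7) below, $A_t$ then has total variation $O(1+U_k)$. There are $O(\log T)$ stages up to time $T$, so $\sum_{t<T}\|A_{t+1}-A_t\|=O(\log T)$.

The examples so far start far from the minimizer, and the preconditioner is diagonal. Neither feature is essential.

**Corollary 11.** *For every $\kappa>1$ there is a dimension with the following property. Start AdaGrad with $\epsilon=0$ at $\mathbf e_1$. For every $\alpha>0$, it has regret $\Omega(T^2)$ on some sequence of quadratics that satisfies Assumption 6 and has common minimizer $0$.*

**Theorem 12.** *There is an absolute constant $C$ such that, for $\rho\ge Cp^{-1/4}$, the conclusion of Theorem 9(b) holds for full-matrix AdaGrad with any $\alpha,\epsilon>0$:*
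$$V_t=\epsilon^2I+\sum_{r\le t}g_rg_r^\top,\qquad x_{t+1}=x_t-\alpha V_t^{-1/2}g_t .$$

Shampoo [17] reduces to diagonal AdaGrad when its gradients are diagonal matrices. It therefore inherits Theorem 9(b): apply those losses to the diagonal of a $p\times p$ matrix, and add half the squared norm of its off-diagonal part.

## 5 Multiple Momentum AdaGrad on a Box

A bounded domain, as assumed in [7], prevents divergence. It does not restore the rates of gradient descent.

Let $\mathcal X=[0,D]^p$ and fix the inputs of Algorithm 1. Let $\mathcal R_1(C)$ be the supremum of $\mathbf{Reg}_T$ over all horizons and all sequences satisfying Assumption 6 with $C_T^*\le C$. Define $\mathcal R_2(S)$ in the same way, using the constraint $S_T^*\le S$.

**Theorem 13.** *For $\epsilon>0$, and as $C,S\to\infty$,*

$$\mathcal R_1(C)=\Theta(C^2),\qquad\frac{\log\mathcal R_2(S)}{S}\longrightarrow\Gamma:=\frac{(\kappa+1)^2}{4\kappa K^2\alpha^2}.$$

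*The lower bounds also hold for $\epsilon=0$. Moreover, for $\epsilon\ge0$ some sequence has $S_T^*=O(\log T)$ and $\mathbf{Reg}_T=\Omega(T)$.*

*Proof.* In our normalization, $\Gamma=1/(\lambda LK^2\alpha^2)$.

**Upper bounds.** Sum Lemma 8 over $i$ with $H=D$, and use (4):

$$Q_T+\lambda L\sum_{t\le T}\|d_t\|^2\le\frac2{K\alpha}\sum_{t<T}\sqrt{Q_t}\sum_i|d_{t+1,i}\Delta_{t,i}|+O\Big(\sqrt{Q_T}\big(\log Q_T+\sqrt{S_T^*}\big)\Big).$$

The double sum is at most $D\sqrt{Q_T}\,C_T^*$, and $S_T^*\le DC_T^*$. Hence $Q_T=O(1+(C_T^*)^2)$.

For the second bound, use instead

$$\frac2{K\alpha}\sqrt{Q_t}\,\|d_{t+1}\|\|\Delta_t\|\le\lambda L\|d_{t+1}\|^2+\Gamma Q_t\|\Delta_t\|^2 .$$

For each $\eta\in(0,1)$ there is then a constant $C_\eta$ such that, at every horizon with $S_T^*\le S$,

$$(1-\eta)Q_T\le C_\eta(1+S)+\Gamma\sum_{t<T}Q_t\|\Delta_t\|^2 .$$

The discrete Grönwall inequality gives $Q_T\le\frac{C_\eta}{1-\eta}(1+S)e^{\Gamma S/(1-\eta)}$. Since $\eta$ is arbitrary, the upper limit is at most $\Gamma$.

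**Lower bounds.** Use the loss $\frac{h_t}2(x-a_t)^2$ in the first coordinate, with $h_t\in[\lambda,L]$. Give the other coordinates unit quadratics centered at their initial values, so that they never move. We drop the coordinate index.

*Path-length.* Take $h_t=1$, and let $a_1$ be the endpoint of $[0,D]$ farther from $x_1$. Move $a_t$ to the opposite endpoint whenever $|x_t-a_{t-1}|<D/3$. Then $|d_t|\ge D/3$ in every round, so the regret is $\Theta(T)$.

By Lemma 7(b), $s_t^j\asymp\sqrt t$ for large $t$. The iterate therefore travels a distance $O(\sqrt T)$ in total. It travels at least $D/3$ between switches, so $C_T^*=O(\sqrt T)$. This proves $\mathcal R_1(C)=\Omega(C^2)$.

Switches never cease, since otherwise the iterate would advance by $\Omega(t^{-1/2})$ per round forever. So this sequence reaches states with arbitrarily large accumulators and $|x_t-D/2|\le D/5$. The next construction starts from such a state.

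*Squared path-length: the profile.* Consider a continuous, piecewise smooth $E\ge0$ on $[0,\omega]$ that vanishes at both ends, and a piecewise constant $h$ with values in $[\lambda,L]$. Put $G=hE$. We claim that

$$\varrho=\int G^2\Big/\int(G+E')^2$$

can be made arbitrarily close to $1/(\lambda L)$.

If $\rho=0$, take $E(\vartheta)=\sin(\pi\vartheta/\omega)$ with $\omega$ large. Otherwise, let $E$ grow from a small $\xi$ to $1$ with $E'=\lambda\rho E$ and $h=\lambda$. Then let it return to $\xi$ with $E'=-L\rho E$ and $h=L$. On both pieces, $G+E'=\lambda LE$ and

$$\lambda LG^2=(G+E')^2-\lambda L(E^2)' .$$

The last term integrates to zero. Joining both ends linearly to $0$ in unit time changes the integrals by $O(\xi^2)$, which proves the claim. Now scale $E$ so that $\max E\le D/8$ and $\int G\le D/8$.

*Squared path-length: the sequence.* Play successive pulses. A pulse that begins with $s_t=s$ lasts $n=\lceil\omega s/(K\alpha)\rceil$ rounds. In its round $l=0,\dots,n-1$, put $\vartheta=\omega l/n$, $h_t=h(\vartheta)$ and $a_t=x_t\mp E(\vartheta)$. Choose the sign at the start of the pulse so that the iterate is drawn toward $D/2$.

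The following estimates are for $s\to\infty$. During a pulse, $v_t$ grows by $O(s)$, so all $s_t^j=(1+o(1))s$ by Lemma 7(b). Also $g_t^j=\pm G(\vartheta)+O(1/s)$. Momentum forgets geometrically, so $m_t^j=\pm G(\vartheta)+o(1)$ in all but $o(n)$ rounds.

The iterate thus moves in the chosen direction by $\int G+o(1)$, and backward by at most $o(1)$. Every pulse therefore starts within $D/5$ of $D/2$ and stays within $D/4$. So clipping is inactive and $a_t\in[0,D]$.

The increments of $a_t$ are always $O(1/n)$. In all but $o(n)$ rounds they equal $\mp\frac\omega n(G+E'+o(1))$. One pulse therefore increases $S_T^*$ and $\log v_T$ by

$$(1+o(1))\frac{K\alpha}{s}\int(G+E')^2\qquad\text{and}\qquad\frac{1+o(1)}{K\alpha s}\int G^2,$$

respectively. It also increases $v_T$ by $\Theta(n)$. Hence $\mathbf{Reg}_T\asymp v_T\asymp T$ and

$$\log\mathbf{Reg}_T\sim\frac{\varrho}{K^2\alpha^2}\,S_T^* .$$

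The increments of $S_T^*$ are bounded, so letting $\varrho\to1/(\lambda L)$ completes the proof. ∎

**Remark 14.** The exponent $\Gamma$ depends on neither the momentum nor the dimension. Using $K$ queries divides it by $K^2$, but no fixed $K$ makes the regret polynomial in $S_T^*$.

## 6 Conclusion

Per-coordinate stepsizes admit a horizon-free dynamic regret bound on $\mathbb R^p$ exactly when $\int\phi^p=\infty$. AdaGrad fails this test from dimension three on, and in high dimension it diverges on almost perfectly conditioned losses with a common minimizer. The bounded-iterate assumption in its online analyses therefore cannot be dropped. On a box, its regret is quadratic in the path-length and exponential in the squared path-length.

These results concern the usual stepwise form of AdaGrad, with parameters that do not depend on the horizon or the path-length. They do not address its dual-averaging form. The constants in Theorem 9 are not optimized, and the sharp constant remains open.

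## Appendix

### Details of Section 3

**Proof of Lemma 1.** For (a), take $a=g/\sqrt{\langle g,x\rangle}$. For (b), put $w=g-x$ and

$$A=I+\frac{wx^\top+xw^\top-\langle w,x\rangle I}{\|x\|^2}.\tag{7}$$

Then $Ax=g$. The eigenvalues of $A-I$ are among $\pm\|w\|/\|x\|$ and $-\langle w,x\rangle/\|x\|^2$. Finally, an admissible round satisfies $\|g-x\|^2\le\|x\|^2-\langle g,x\rangle$. ∎

**Proof of Lemma 2.** Use the constant gradient $G\mathbf e_i$, where $G=\sqrt{(\nu-v)/n}\le hR$. If $n=1$, the displacement is at most $\phi(\nu)hR$. If $n\ge2$, then $G\ge hR/2$, and the displacement is

$$\sum_{l=1}^nG\,\phi(v+lG^2)\le\frac1G\int_v^\nu\phi .$$

In both cases it is at most $\bar\ell R$. So $x_i\ge R/2\ge G$ throughout, and the rounds are admissible. Their curvature is $G/x_i\ge G/R$. ∎

**Proof of Lemma 3.** Write $(x_i,x_{i'})=(\sqrt a\,\xi_1,\sqrt{a'}\,\xi_2)$. We follow the spiral

$$\xi(\vartheta)=Ra^{-1/2}e^{-\eta\vartheta}(\cos\vartheta,\sin\vartheta),\qquad0\le\vartheta\le\pi/2,$$

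in steps of $\delta$. The difference $w=\xi(\vartheta)-\xi(\vartheta+\delta)$ satisfies

$$\langle w,\xi\rangle\ge(1-e^{-\eta\delta})\|\xi\|^2\ge\tfrac12\eta\delta\|\xi\|^2,\qquad\|w\|\le(1+\eta)\delta\|\xi\| .$$

Use the gradient $(g_i,g_{i'})=(c_1w_1/\sqrt a,\;c_2w_2/\sqrt{a'})$ with $c_1,c_2\in[1,\chi]$, and set its other coordinates to zero. For any such multipliers,

$$\|g\|^2\le\frac{2(1+\eta)^2\delta^2\|\xi\|^2}{a},\qquad\langle g,x\rangle\ge\langle w,\xi\rangle-(\chi-1)\|w\|\|\xi\|\ge\tfrac14\eta\delta\|\xi\|^2 .$$

By the conditions on $\delta$, each round is admissible, and the squared gradient norms sum to at most $\zeta$.

The step lands exactly on the next point of the spiral if $c_1\phi(v_i+g_i^2)=a$ and $c_2\phi(v_{i'}+g_{i'}^2)=a'$, where $v$ is the current accumulator. The hypothesis on $\phi$ and the intermediate value theorem give solutions in $[1,\chi]$. The remaining claims follow from $a\|\xi\|^2\le\|x\|^2\le a'\|\xi\|^2$. ∎

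### Details of Section 4

**Proof of Lemma 7.** (a) Drop $i$ and $j$. Since $s_t$ is nondecreasing, $|u_t|\le\beta|u_{t-1}|+(1-\beta)|r_t|$. By convexity, the same inequality holds for the squares. Use $|r_t|\le1$ and sum.

(b) Smoothness and (a) give $\sum_{t\le T}\|g_t^j-g_t\|^2=O(\Lambda_T)$. The triangle inequality then gives $(s_{T,i}^j-s_{T,i})^2=O(\Lambda_T)$. Once an accumulator is positive, $r_t^2=1-v_{t-1}/v_t\le\log(v_t/v_{t-1})$. Hence $\Lambda_T=O(\log(Q_T+\Lambda_T))$, which implies $\Lambda_T=O(\log Q_T)$.

(c) After $l$ consecutive rounds of nonnegative gradients, $-u_{t,i}^j\le\beta^l$. An excursion above $h$, including the round in which it starts, therefore gains at most $K\alpha\sum_{l\ge0}\beta^l=K\alpha\tau$. ∎

**Proof of Lemma 8.** We use the standard weighted telescoping argument [1, 5], and remove momentum by summation by parts as in [20]. Drop $i$. Clipping is nonexpansive, and $|z_t^j-x_t|\le\alpha\sum_{j'}|u_t^{j'}|$. Expanding the $K$ steps of round $t$ therefore gives

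$$2\alpha d_t\sum_ju_t^j\le d_t^2-(x_{t+1}-x_t^*)^2+O\Big(\sum_j(u_t^j)^2\Big).$$

Multiply by $s_t$, and write

$$s_tu_t^j=m_t+(m_t^j-m_t)+(s_t-s_t^j)u_t^j .$$

Exponential averaging does not increase the $\ell_2$ norm of a sequence. So by Lemma 7, the last two terms have $\ell_2$ norm $O(\log Q_T)$ over $t\le T$. Also, $\sum_td_t^2=O(Q_T)$ by strong convexity. Summing over $t$ gives

$$2K\alpha\sum_{t\le T}m_td_t\le\sum_{t\le T}s_t\big(d_t^2-(x_{t+1}-x_t^*)^2\big)+O\big(\sqrt{Q_T}\log Q_T\big).$$

We have $(x_{t+1}-x_t^*)^2\ge d_{t+1}^2-2|d_{t+1}\Delta_t|$, and $s_t$ is nondecreasing. So the sum on the right is at most $H^2s_T+2\sum_{t<T}s_t|d_{t+1}\Delta_t|$.

Finally, $g_t-m_t=\beta\tau(m_t-m_{t-1})$, so

$$\sum_{t\le T}(g_t-m_t)d_t=\beta\tau\Big(m_Td_T+\sum_{t<T}m_t(d_t-d_{t+1})\Big).$$

By Cauchy–Schwarz, this is $O\big(\sqrt{Q_T}(H+\sqrt{\Lambda_T}+\sqrt{S_T^*})\big)$. ∎

**Proof of Corollary 11.** Rescale so that $\alpha=1$ and $x_1=a\mathbf e_1$, where $a>0$ is arbitrary. The proof of Theorem 9(b) works in a dimension $p_0(\kappa)$, from every distance at least some $X_0(\kappa)$, and for any initial accumulators at most $1$.

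Choose $n$ with $X:=\sum_{l\le n}l^{-1/2}\ge X_0$, and an integer $M\ge4X^2/\rho^2$. Besides the first coordinate, use $p_0$ main coordinates and $n$ groups of $M$ auxiliary coordinates. Fix a small $\delta>0$ and prescribe the following gradients.

- In round $t\le n$, each coordinate of group $t$ receives $-\delta$ and jumps from $0$ to $1$.
- In rounds $2,\dots,n+1$, the last main coordinate receives $-\delta$, which carries it to $X$.
- In all other cases, $g_{t,i}=x_{t,i}$.

For small $\delta$, round $1$ has $\|g_1-x_1\|=\delta\sqrt M\le\rho a$. In the next $n$ rounds, $\|g_t-x_t\|\le2X\le\rho\sqrt M\le\rho\|x_t\|$. So Lemma 1(b) applies, and the main accumulators end at most $n\delta^2\le1$.

Now run the construction of Theorem 9(b) on the main coordinates, and give every other coordinate the loss $\frac12x_i^2$. ∎

**Proof of Theorem 12.** Put $\eta=\rho/4$, $\theta=(\eta^2/24)^2$, $c=144\eta^2/\theta$ and $m=\lfloor p/2\rfloor$. Translate the minimizer to $0$, with $\|x_1\|$ large. Write $u_t=V_t^{-1/2}g_t$.

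Let $a_k$ be the iterate at the start of stage $k$, and put $R_k=\|a_k\|$ and $n_k=\lceil\theta R_k^2/\alpha^2\rceil$. Choose a unit vector $w_k$ orthogonal to $a_k$, and to $a_{k'}$ and $w_{k'}$ for all $k-m<k'<k$. Within a stage, we drop $k$.

For $n$ rounds, use the gradient $a$. Then, for $l=1,\dots,n$, use $a+\delta_lw$, where $\delta_l=\eta Re^{-c(1-l/n)}$. End the stage as soon as $\|x_t-a\|\ge\eta R$. Until then, $\|g_t-x_t\|\le2\eta R\le\rho\|x_t\|$, so Lemma 1(b) applies. We prove by induction that the stage ends within these $2n$ rounds and that

$$R_{k+1}^2\ge(1+\eta^2/2)R_k^2.\tag{8}$$

Let $\sigma^2=w^\top Vw$ at the start of the stage. Only stages up to $k-m$ contribute to it, so (8) gives

$$\sigma^2\le\epsilon^2+C'\eta^{-2}(1+\eta^2/2)^{-2m}nR^2$$

with an absolute constant $C'$. Since $c$ is an absolute multiple of $\rho^{-2}$, it follows that $\sigma^2\le\delta_0^2n/c$ when $p\rho^4$ exceeds an absolute constant and $R$ is large.

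Consider round $n+l$ of the stage. Decompose along $w^\perp$ and $w$:

$$V_t=\begin{pmatrix}M&b\\b^\top&q\end{pmatrix},\quad M=M_0+(n+l)aa^\top,\quad b=b_0+a\sum_{l'\le l}\delta_{l'},\quad q=\sigma^2+\sum_{l'\le l}\delta_{l'}^2\le\frac{2\delta_l^2n}c .$$

Positive definiteness at the start of the stage gives $b_0^\top M_0^{-1}b_0\le\sigma^2$. For $M_s=M+s^2I$, we also have $a^\top M_s^{-1}a\le1/(n+l)$. Hence

$$b^\top M_s^{-1}a\le\frac{\sigma}{\sqrt n}+\frac{l\delta_l}{n+l}\le\frac34\delta_l .$$

The block inverse formula now gives

$$w^\top(V_t+s^2I)^{-1}g_t=\frac{\delta_l-b^\top M_s^{-1}a}{q+s^2-b^\top M_s^{-1}b}\ge\frac{\delta_l}{4(q+s^2)} .$$

Integrate this using $V^{-1/2}=\frac2\pi\int_0^\infty(V+s^2I)^{-1}\,ds$. The result is

$$\langle w,u_t\rangle\ge\frac{\delta_l}{4\sqrt q}\ge\frac16\sqrt{c/n}.$$

So the last $n$ rounds would move the iterate by at least $\alpha\sqrt{cn}/6\ge2\eta R$, and the stage ends in time.

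It remains to prove (8). Since $\langle w,u_t\rangle\ge0$ in those rounds, $\langle a,u_t\rangle\le\langle g_t,u_t\rangle$ throughout the stage. The stage's gradients span at most two dimensions, and the map $V\mapsto\operatorname{tr}V^{1/2}$ is concave and subadditive. Summing over the stage therefore gives

$$\langle a_k,a_k-a_{k+1}\rangle\le\alpha\sum_t\langle g_t,u_t\rangle\le2\alpha\operatorname{tr}\Big[\Big(\sum_tg_tg_t^\top\Big)^{1/2}\Big]\le2\alpha\sqrt{8n}\,R\le6\sqrt\theta R^2 .$$

Thus $R_{k+1}^2\ge(1-12\sqrt\theta+\eta^2)R_k^2$, which is (8). In stage $k$ we have $t=O(R_k^2)$ and $\|x_t\|\ge(1-\eta)R_k$, and the theorem follows. ∎
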